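# An exact Euler-Lagrange inclusion for delay-differential inclusions with multivalued initial conditions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper treats Mayer problems for nonconvex Lipschitzian delay-differential inclusions in a separable Hilbert space $X$, with multivalued initial conditions and an arbitrary closed endpoint set. In infinite dimensions the extended Euler-Lagrange inclusion may impose no restriction on the adjoint arc, and without normal compactness it may admit no nonzero multiplier at a minimizer. We let the adjoint arc take values in a larger space $X\times Y$, whose second factor records what is lost under weak convergence. This restores both the Lipschitz estimate for the adjoint arc and its nontriviality. The resulting pointbased conditions are *exact*: a feasible arc satisfies them if and only if it is a limit of local minimizers of perturbed problems. The perturbations are vanishing rigid motions of the data and vanishing Lipschitzian changes of the cost and the endpoint map. The motions may be required to commute asymptotically with a prescribed countable family of bounded operators. If none is prescribed, a single additional scalar adjoint variable suffices. As an application, we obtain nontrivial classical multipliers for arbitrary closed targets, including points, when the left endpoint set is sequentially normally compact and $\beta\Delta\mathrm e^{\alpha\Delta}\le1/\mathrm e$. Here $\Delta$ is the delay and $\alpha,\beta$ are essential Lipschitz constants of the dynamics. The constant $1/\mathrm e$ is sharp.

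**Keywords:** optimal control, delay-differential inclusions, multivalued initial conditions, extended Euler-Lagrange formalism, defect of compactness, sequential normal compactness, Hilbert spaces.

## 1. Introduction, problem formulation, and discussions

The aim of this paper is to find the exact form of the Euler-Lagrange inclusion for delay systems with a Hilbert state space. Let $X$ be a separable real Hilbert space and let $0<\Delta\le b-a$. An *arc* is a mapping $x\colon[a-\Delta,b]\to X$ that is summable on $[a-\Delta,a)$ and absolutely continuous on $[a,b]$. Problem $(P)$ is to minimize $\varphi(x(a),x(b))$ over arcs satisfying

$$\dot x(t)\in F(x(t),x(t-\Delta),t)\quad\text{a.e. }t\in[a,b],\tag{1.1}$$

$$x(t)\in C(t)\quad\text{a.e. }t\in[a-\Delta,a),\tag{1.2}$$

$$(x(a),x(b))\in\Omega\subset X^2.\tag{1.3}$$

A Bolza functional with a Lipschitzian integrand is reduced to this form by adding one state coordinate.

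The *extended Euler-Lagrange inclusion*, in which only the derivative of the adjoint arc is convexified, was developed by Mordukhovich (1995). Ioffe (1997), Vinter and Zheng (1997), and Clarke (2005) established it, together with the maximum condition, for nonconvex problems in $\mathbb R^n$. Boccia and Vinter (2017) treat finite-dimensional control systems with delays and set-valued initial data. Nondelayed inclusions in infinite dimensions are studied in Mordukhovich (2006b, 2007).

Our starting point is the paper by Mordukhovich, D. Wang and L. Wang (2008), which derives the inclusion for (1.1)–(1.3) when $X$ and $X^*$ are Asplund. It assumes compact values, relaxation stability, convexity and linearity conditions if $C$ is multivalued, and *sequential normal compactness* (SNC) of the target set.

Three difficulties remain in this theory, already in Hilbert spaces. First, the inclusion can be void, since the limiting normal cone to the graph of a Lipschitzian mapping can be the whole space (Example 1; compare Mehlitz and Wachsmuth, 2018). No smaller cone can restore the finite-dimensional estimate $|\dot p|\le L|p|$, because optimality may force $p$ to violate it (Example 2). Second, SNC excludes a fixed terminal state. For smooth control systems one assumes finite codimensionality instead; see Li and Yong (1995) and Liu et al. (2021). Third, the known results go in one direction only, and do not tell whether a better adjoint inclusion exists.

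The main result, Theorem 3, addresses all three. We write the Euler-Lagrange inclusion for an arc $\hat p=(p,\xi)$ in an enlarged space $X\times Y$, and call $\xi$ the *defect*. For closed-valued Lipschitzian data, the resulting conditions are necessary without any compactness, convexity, or relaxation assumption. They are also *sufficient* for the reference arc to be a strict local minimizer of arbitrarily small perturbations of $(P)$, in the sense of Section 2. Hence no necessary condition that is stable under these perturbations is stronger. When no operator structure is imposed on the perturbations, one can take $Y=\mathbb R$.

The proof has three parts.

**(a)** We derive approximate conditions in terms of normals that are local in the state but global in the velocity and in the initial function. The method is the decoupling of Clarke (1993), combined with the principle of Ekeland (1974).

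**(b)** We make the approximate adjoint arcs converge *in norm* by transporting them isometrically to $X\times Y$. This rests on a version of the theorem of Voiculescu (1976), proved along the lines of Arveson (1977). Recording the loss of compactness by a new variable is the idea behind the defect measures of Tartar (1990) and Gérard (1991).

**(c)** From a multiplier we build a perturbed problem by rapid switching between displaced copies of the data. For static problems, the equivalence of dual conditions with a relaxed form of optimality is studied by Kruger (2009). Our Lipschitzian perturbations are those of Dontchev, Lewis and Rockafellar (2003). The convexifying effect of small measurement errors is known from Hájek (1979).

Two limitations should be stated. We use the isometries of Hilbert space throughout, so other Asplund spaces are not covered. Also, a multiplier may consist of the defect alone, and then it says nothing about the cost. Section 6 gives conditions that exclude this.

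Section 2 contains the assumptions and defines the perturbations. Section 3 introduces the generalized normals and proves the compactness theorem. Approximate conditions are obtained in Section 4, the main theorem in Section 5, and its consequences for targets without SNC in Section 6.

We write $|\cdot|$ for all Hilbert norms, including those of products, $\mathbb B$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and clco for the closed convex hull. The symbols $N$ and $\partial$ denote the limiting normal cone and subdifferential of Mordukhovich (2006a). We fix an orthonormal basis $\{e_i\}$ of $X$. An *orthogonal* map is a surjective linear isometry. The orthogonal group of $X$ carries the strong operator topology, in which it is a Polish space.

## 2. Perturbations of delay-differential inclusions

Fix a feasible arc $\bar x$. The following *standing assumptions* are in force.

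**(H1)** $C$ and $F$ have nonempty closed values, and $C(\cdot)$ and $F(x,y,\cdot)$ are measurable.

**(H2)** For all values of the arguments,
$$F(x,y,t)\subset F(x',y',t)+(L_1|x-x'|+L_2|y-y'|)\mathbb B.$$

**(H3)** $\varphi$ is Lipschitz continuous and $\Omega$ is closed.

Put $L:=L_1+L_2$. Arcs form a Banach space $\mathcal X$ with the norm
$$\|x\|:=\int_{a-\Delta}^a|x|\,dt+|x(a)|+\int_a^b|\dot x|\,dt,$$
and local minimizers are understood in this norm. Let
$$z_x(t):=(x(t),x(t-\Delta),\dot x(t)),\qquad \ell x:=(x(a),x(b)),$$
and write $\bar z:=z_{\bar x}$, $\bar\eta:=\ell\bar x$. We have $\max_{[a,b]}|x|\le\|x\|$ and $\|z_x\|_{L^1}\le c_0\|x\|$ with $c_0:=1+2(b-a)$.

Split $[a,b]$ into $I_0:=[a,a+\Delta)$ and $I_1:=[a+\Delta,b]$. Let $\Gamma(t)$ be the set of triples $(x,y,v)$ with $v\in F(x,y,t)$ and, if $t\in I_0$, also $y\in C(t-\Delta)$. Then (1.1) and (1.2) say that $z_x(t)\in\Gamma(t)$ a.e., and we call such an arc a *trajectory* of $\Gamma$. On $I_0$ the variable $y$ acts as a control, so the *state part* of a triple is
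$$\pi_t(x,y,v):=(x,0,0)\ \text{ on }I_0,\qquad \pi_t(x,y,v):=(x,y,0)\ \text{ on }I_1.$$
The mapping $\Gamma$ has nonempty closed values and a measurable graph. By (H2), for every $z\in\Gamma(t)$ and $d=(d_1,d_2,0)\in\pi_tX^3$ there is $z'\in\Gamma(t)$ with
$$\pi_t(z'-z)=d,\qquad|z'-z-d|\le L_1|d_1|+L_2|d_2|\le L|d|.\tag{2.1}$$

We use three facts about a multifunction from $[a,b]$ to a Polish space whose graph is Lebesgue$\,\otimes\,$Borel measurable (Castaing and Valadier, 1977, Chapter III). Its domain is measurable. It has a measurable selection on its domain. If its values are closed, it has countably many measurable selections that are dense in every value.

Now fix an at most countable family $\mathcal A=\{A_1,A_2,\dots\}$ of bounded operators on $X$ that is closed under taking adjoints. It may be empty, and it describes the structure that perturbations must respect. Let $\mathcal O_k$ be the closed set of orthogonal operators $U$ on $X$ such that
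$$|Ue_i-e_i|\le1/k\quad\text{and}\quad\|UA_i-A_iU\|\le1/k\quad\text{for all }i\le k.$$

A *perturbation of order* $k$ is specified by the following objects:

— measurable mappings $U,U'\colon[a,b]\to\mathcal O_k$ and $z^\circ\colon[a,b]\to X^3$ with $|z^\circ(t)-\bar z(t)|\le1/k$;

— operators $U_a,U_b\in\mathcal O_k$ and a point $\eta^\circ\in X^2$ with $|\eta^\circ-\bar\eta|\le1/k$;

— a mapping $h=(h_1,h_0)\colon\mathcal X\to X^2\times\mathbb R$ with Lipschitz constant $1/k$ and $h(\bar x)=0$.

With $R:=\operatorname{diag}(U,U',U)$ and $R_0:=\operatorname{diag}(U_a,U_b)$, consider the rigid motions
$$T(t)z:=\bar z(t)+R(t)(z-z^\circ(t)),\qquad T_0\eta:=\bar\eta+R_0(\eta-\eta^\circ),$$
and set $\widetilde\Gamma(t):=T(t)\Gamma(t)$, $\widetilde\Omega:=T_0\Omega$, $\widetilde\varphi:=\varphi\circ T_0^{-1}$. The *perturbed problem* is
$$\begin{gathered}\text{minimize }\ \widetilde J[x]:=\widetilde\varphi(\ell x+h_1(x))+h_0(x)\\ \text{over trajectories of }\widetilde\Gamma\text{ with }\ \ell x+h_1(x)\in\widetilde\Omega.\end{gathered}\tag{2.2}$$
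Thus the sets in (2.2) are congruent copies of the original ones, and the motions converge pointwise to the identity as $k\to\infty$. The mapping $\widetilde\Gamma$ again has closed values, a measurable graph, and property (2.1).

We call $\bar x$ an *asymptotic minimizer* of $(P)$, relative to $\mathcal A$, if there are perturbed problems of orders $k=1,2,\dots$ with local minimizers $x_k$ such that $\|x_k-\bar x\|\to0$. Since $(P)$ is a perturbation of itself of every order, *every local minimizer is an asymptotic minimizer relative to every* $\mathcal A$.

For $x_0\in X$ and $z\in L^1([a,b];X^3)$, let $x[x_0,z]$ be the arc $x$ determined by $x(a)=x_0$ and $(I-\pi_t)z_x=(I-\pi_t)z$. That is, its velocity and its initial function are read off from $z$. Its norm is at most $|x_0|+2\|(I-\pi_t)z\|_{L^1}$. We need the following form of Filippov's estimate.

**LEMMA 1 (correction to a trajectory).** *Let $z$ be a summable selection of $\widetilde\Gamma$ and let $x=x[x_0,z]$. Then $\widetilde\Gamma$ has a trajectory $x'$ with $\|x'-x\|\le2L\mathrm e^{2L(b-a)}\|z-z_x\|_{L^1}$.*

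*Proof.* Start with $z^0:=z$. Given $z^n$, put $x^n:=x[x_0,z^n]$ and $g_n:=|z^n-z_{x^n}|$. By (2.1) there is a measurable selection $z^{n+1}$ with $\pi_tz^{n+1}=\pi_tz_{x^n}$ and $|(I-\pi_t)(z^{n+1}-z^n)|\le Lg_n$. Then
$$g_{n+1}(t)\le2L\int_a^tg_n\,ds,\qquad\|x^{n+1}-x^n\|\le2L\|g_n\|_{L^1}.$$
Hence $\|g_n\|_{L^1}\le\|g_0\|_{L^1}(2L(b-a))^n/n!$. So $x^n$ converges to an arc $x'$ obeying the stated bound, and $z^n\to z_{x'}$ in $L^1$. Since the values of $\widetilde\Gamma$ are closed, $x'$ is a trajectory. ■

## 3. Tools of generalized differentiation

Let $z\in\Gamma(t)$ and $\varepsilon>0$. The set $W_\varepsilon(z;\Gamma(t))$ of *Weierstrass $\varepsilon$-normals* consists of the triples $(u,w,p)$, with $w=0$ if $t\in I_0$, such that for some $r>0$
$$\langle(u,w,p),z'-z\rangle\le\varepsilon|z'-z|\quad\text{whenever }z'\in\Gamma(t),\ |\pi_t(z'-z)|<r.\tag{3.1}$$
Only the state part of $z'$ has to be close to that of $z$. For $\eta\in\Omega$ and $\lambda\ge0$, let $S_\varepsilon(\eta;\lambda)$ be the set of $\zeta\in X^2$ such that
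$$\langle\zeta,\eta'-\eta\rangle\le\lambda(\varphi(\eta')-\varphi(\eta))+\varepsilon|\eta'-\eta|\quad\text{for all }\eta'\in\Omega\text{ near }\eta.\tag{3.2}$$
The same definitions apply to perturbed data. The operators $R(t)$ and $R_0$ carry these sets onto their perturbed counterparts at $T(t)z$ and $T_0\eta$.

A *normal sequence at* $t$ is a bounded sequence $(u_j,w_j,p_j)\in W_{\varepsilon_j}(z_j;\Gamma(t))$ with $\varepsilon_j\to0$ and $z_j\to\bar z(t)$.

**LEMMA 2 (estimates of Weierstrass normals).**

(i) *If $(u,w,p)\in W_\varepsilon(z;\Gamma(t))$, then $|u|\le L_1|p|+(1+L)\varepsilon$ and $|w|\le L_2|p|+(1+L)\varepsilon$.*

(ii) *Let $Z$ be a bounded subset of $\{z\in\Gamma(t)\mid\pi_tz=\pi_t\bar z(t)\}$. Every normal sequence at $t$ satisfies*
$$\limsup_{j\to\infty}\ \sup_{(x,y,v)\in Z}\langle p_j,v-\dot{\bar x}(t)\rangle\le0.$$

*Proof.* For (i), insert into (3.1) the point $z'$ given by (2.1) for $d=(su,0,0)$, and on $I_1$ also for $d=(0,sw,0)$, with small $s>0$.

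For (ii), let $z\in Z$. By (2.1) there is $z'\in\Gamma(t)$ with $\pi_tz'=\pi_tz_j$ and $|z'-z|\le(1+L)|z_j-\bar z(t)|$. For the third components, (3.1) gives $\langle p_j,v'-v_j\rangle\le\varepsilon_j|z'-z_j|$. The right-hand side and $|z'-z|$ tend to zero uniformly on $Z$. ■

Next we enlarge the space of adjoint variables. Let $\widehat X=X\times Y$, where $Y$ is a separable Hilbert space equipped with a bounded operator $A_\infty$ for each $A\in\mathcal A$. Put $\hat A:=\operatorname{diag}(A,A_\infty)$. A *frame* is a sequence of orthogonal maps $V_j\colon X\to\widehat X$ such that
$$V_jx\to(x,0)\ \text{ for all }x\in X,\qquad\|V_jA-\hat AV_j\|\to0\ \text{ for all }A\in\mathcal A.\tag{3.3}$$
We call $\widehat X$ an *extension* if it has a frame. If $\dim X<\infty$, then $Y=\{0\}$. Note that $V_jx_j\rightharpoonup(x,y)$ implies $x_j\rightharpoonup x$.

The *lifted normal cone* $\mathcal N(t)\subset\widehat X^3$ consists of the triples $(\hat u,\hat w,\hat p)$ for which there are a normal sequence at $t$ and frames $\{V_j\}$, $\{V'_j\}$ with
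$$V_ju_j\rightharpoonup\hat u,\qquad V'_jw_j\rightharpoonup\hat w,\qquad V_jp_j\to\hat p\ \text{ in norm}.\tag{3.4}$$
The *lifted subdifferential* $\mathcal S(\lambda)\subset\widehat X^2$ consists of the norm limits of $(V_j\zeta_j^a,V'_j\zeta^b_j)$, where $\{V_j\}$, $\{V_j'\}$ are frames, $(\zeta^a_j,\zeta^b_j)\in S_{\varepsilon_j}(\eta_j;\lambda)$, $\varepsilon_j\to0$, and $\eta_j\to\bar\eta$. Since $|p_j|\to|\hat p|$ in (3.4), Lemma 2(i) yields
$$|\hat u|\le L_1|\hat p|,\qquad|\hat w|\le L_2|\hat p|\qquad\text{on }\mathcal N(t).\tag{3.5}$$

These objects are explicit when $\mathcal A=\emptyset$, $\dim X=\infty$, and $Y=\mathbb R$. A frame then gives a weakly null sequence of unit vectors $n_j:=V_j^*(0,1)$. Every such sequence arises in this way: orthonormalize $n_j,e_1,e_2,\dots$ and map the resulting basis to $(0,1),(e_1,0),(e_2,0),\dots$. Consequently, $((u,\sigma),(w,\tau),(p,\rho))\in\mathcal N(t)$ if and only if there are a normal sequence and weakly null unit vectors $n_j,n_j'$ with
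$$\begin{gathered}u_j\rightharpoonup u,\qquad w_j\rightharpoonup w,\qquad|p_j-p-\rho n_j|\to0,\\ \langle u_j,n_j\rangle\to\sigma,\qquad\langle w_j,n'_j\rangle\to\tau.\end{gathered}\tag{3.6}$$
The set $\mathcal S(\lambda)$ is described in the same way. In particular, $|\rho|=\lim|p_j-p|$.

The next result takes the place of normal compactness assumptions.

**THEOREM 1 (norm compactness in an extension).** *Let $\{x^i_k\}_{k}$, $i=1,2,\dots$, be countably many bounded sequences in $X$. Then there are an extension $\widehat X$, a frame $\{V_m\}$, and indices $k(m)\uparrow\infty$ such that $V_mx^i_{k(m)}$ converges in norm for every $i$. If $\dim X=\infty$, one can arrange that $Y\ne\{0\}$.*

*Proof.* Only the case $\dim X=\infty$ needs proof. Add $\{e_k\}$ to the given sequences. After a diagonal extraction and subtraction of weak limits, all of them are weakly null.

*Step 1: the space $Y$.* Let $\mathcal D$ be the linear span of the sequences $\{Bx_k^i\}_k$, where $B$ is the identity or a finite product of members of $\mathcal A$. After another extraction, $\lim_k\langle d_k,d_k'\rangle$ exists for all $d,d'\in\mathcal D$. Factor out the null vectors of this form and complete, obtaining a separable Hilbert space $Y\ne\{0\}$. The formula $A_\infty[d]:=[Ad]$ defines bounded operators on $Y$, and $(A^*)_\infty=(A_\infty)^*$.

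Choose an orthonormal basis $y_i=[d^i]$ of $Y$ whose linear span is the image of $\mathcal D$. For each $k$ orthonormalize $d_k^1,d_k^2,\dots$, replacing dependent vectors arbitrarily. Let $N_k\colon Y\to X$ be the isometry sending $y_i$ to the $i$-th resulting vector. The finite Gram matrices tend to the identity, so $N_k[d]-d_k\to0$ for all $d\in\mathcal D$. By density,
$$N_ky\rightharpoonup0,\qquad AN_ky-N_kA_\infty y\to0\qquad(y\in Y,\ A\in\mathcal A).\tag{3.7}$$

*Step 2: an almost commuting partition of unity.* Fix $m$. In this step and the next, $A$ ranges over $A_i,A_i^*$ with $i\le m$. Let $Q_n$ be the projection onto $Y_n:=\operatorname{span}\{y_i\mid i\le n\}$. The commutators $Q_nA_\infty-A_\infty Q_n$ are bounded, have finite rank, and tend to zero strongly. They therefore tend to zero weakly in the space of compact operators.

By Mazur's theorem there are convex combinations $G_1\le G_2\le\cdots$ of the $Q_n$, over successive blocks of indices $n\ge m$, whose commutators with the $A_\infty$ are as small in norm as we wish. Put $G_0:=0$. The square root is a uniform limit of polynomials on $[0,1]$. Hence the finite-rank operators $(G_l-G_{l-1})^{1/2}$, whose squares add up strongly to $I$, can be given commutators with an arbitrarily small sum of norms.

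Do this in each summand of $\mathbf Y:=Y\oplus Y\oplus\cdots$, and let $\mathbf A:=\operatorname{diag}(A_\infty,A_\infty,\dots)$. After renumbering, we have finite-rank operators $E_l\colon\mathbf Y\to Y$ with
$$\sum_l|E_l\mathbf y|^2=|\mathbf y|^2,\qquad\sum_l\|A_\infty E_l-E_l\mathbf A\|\le\frac1m,$$
and $E_1(y,0,\dots)=y$ for $y\in Y_m$.

*Step 3: the frame.* Choose inductively indices $k_l$ and isometries $M_l$ from the range of $E_l$ into $X$. Their ranges are to be orthogonal to one another and to $e_1,\dots,e_m$, and
$$\|(M_l-N_{k_l})E_l\|\le\frac1m,\qquad\|AM_lE_l-M_lE_l\mathbf A\|\le\|A_\infty E_l-E_l\mathbf A\|+\frac{2^{-l}}m.$$
Every sufficiently large $k_l$ will do. Indeed, by the first relation in (3.7), the restriction of $N_k$ to the range of $E_l$ is within $o(1)$ of an isometry into the orthogonal complement of any given finite-dimensional subspace. By the second, $\|(AN_k-N_kA_\infty)E_l\|\to0$.

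The operator $S:=\sum_lM_lE_l$ is an isometry of $\mathbf Y$ into $X$ with $\|AS-S\mathbf A\|\le2/m$. Taking adjoints gives $\|S^*A-\mathbf AS^*\|\le2/m$. Let $\Sigma$ be the backward shift on $\mathbf Y$ and $P_1\colon\mathbf Y\to Y$ the first coordinate map. Define
$$V_mx:=\big(x-SS^*x+S\Sigma S^*x,\ P_1S^*x\big).$$
This map sends $x\perp S\mathbf Y$ to $(x,0)$, and $S(y^1,y^2,\dots)$ to $(S(y^2,y^3,\dots),y^1)$. So it is an orthogonal map onto $X\times Y$, and $V_me_i=(e_i,0)$ for $i\le m$. Since $\Sigma\mathbf A=\mathbf A\Sigma$ and $P_1\mathbf A=A_\infty P_1$, we get $\|V_mA-\hat AV_m\|\le10/m$. Thus $\{V_m\}$ is a frame.

Finally, put $k(m):=k_1$, chosen to increase with $m$. For $y\in Y_m$ we have $S(y,0,\dots)=M_1y$, whence $|V_mN_{k(m)}y-(0,y)|\le|y|/m$. Therefore $V_md_{k(m)}\to(0,[d])$ for all $d\in\mathcal D$. ■

## 4. Necessary conditions for perturbed problems

In this section one perturbed problem is fixed, and we omit the tildes on its data. Here and below, dual functions on $[a,b]$ are extended by zero to $t>b$.

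**THEOREM 2 (approximate Euler-Lagrange conditions).** *Under* (H1)–(H3), *let $x^*$ be a local minimizer of a perturbed problem of order $k$, and put $\eta^*:=\ell x^*+h_1(x^*)$. Then there are $\eta\in\Omega$ and a summable selection $z$ of $\Gamma$ with $\|z-z_{x^*}\|_{L^1}+|\eta-\eta^*|\le1/k$, a number $\lambda\ge0$, functions $u,w\in L^2([a,b];X)$, and an absolutely continuous $p\colon[a,b]\to X$ satisfying:*

*— the adjoint equation*
$$\dot p(t)=u(t)+w(t+\Delta)\quad\text{a.e.};\tag{4.1}$$

*— the approximate Euler-Lagrange inclusion*
$$(u(t),w(t),p(t))\in W_{15/k}(z(t);\Gamma(t))\quad\text{a.e.};\tag{4.2}$$

*— the approximate transversality inclusion*
$$(p(a),-p(b))\in S_{15/k}(\eta;\lambda);\tag{4.3}$$

*— the normalization condition*
$$\big|\,|(p(a),p(b),\lambda)|-1\big|\le5/k.\tag{4.4}$$

*Proof. Step 1: penalizing the endpoint constraint.* Let $x^*$ be optimal within distance $r$. Take $0<\gamma<r/2$ with $(c_0+1)\gamma\le1/k$, and define
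$$\Theta(x,\eta):=\big(\ell x+h_1(x)-\eta,\ [\varphi(\eta)+h_0(x)-J[x^*]+\gamma^2]^+\big).$$
Consider the complete metric space of pairs $(x,\eta)$ in which $x$ is a trajectory, $\|x-x^*\|\le r$, and $\eta\in\Omega$. There $\Theta\neq0$ by optimality, while $|\Theta(x^*,\eta^*)|=\gamma^2$. Ekeland's principle gives a pair $(x^1,\eta^1)$ with $\|x^1-x^*\|+|\eta^1-\eta^*|\le\gamma$ that minimizes over this space the Lipschitzian function
$$\Psi(x,\eta):=|\Theta(x,\eta)|+\gamma(\|x-x^1\|+|\eta-\eta^1|).$$

*Step 2: decoupling.* Consider the triples $\omega=(x_0,z,\eta)$, where $x_0\in X$, $z$ is a summable selection of $\Gamma$, and $\eta\in\Omega$. They form a complete space under the metric
$$d(\omega,\omega'):=|x_0-x_0'|+\|z-z'\|_{L^1}+|\eta-\eta'|.$$
With $\omega$ associate $x:=x[x_0,z]$ and $g:=z-z_x=\pi_t(z-z_x)$. At $\omega^1:=(x^1(a),z_{x^1},\eta^1)$ we have $g=0$.

On a small closed ball around $\omega^1$, we have $\Theta(x,\eta)\ne0$, and the trajectory supplied by Lemma 1 lies within $r$ of $x^*$. Thus $\Psi(x,\eta)\ge\Psi(x^1,\eta^1)-\kappa\|g\|_{L^1}$ on this ball for some $\kappa$. It follows that
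$$\Psi_K(\omega):=\Psi(x,\eta)+K\int_a^b|g|^2dt\ \ge\ \Psi_K(\omega^1)-\frac{\kappa^2(b-a)}{4K}.$$
The function $\Psi_K$ is lower semicontinuous by Fatou's lemma. For large $K$, Ekeland's principle gives a point $\omega=(x_0,z,\eta)$ in the open ball, with $d(\omega,\omega^1)\le\gamma$ and $g\in L^2$, that minimizes $\Psi_K+\gamma d(\cdot,\omega)$ over the ball. The choice of $\gamma$ gives the asserted closeness of $z$ and $\eta$.

*Step 3: variations.* Define
$$(\zeta,\lambda):=\frac{\Theta(x,\eta)}{|\Theta(x,\eta)|},\qquad\zeta=(\zeta_a,\zeta_b),\qquad(u,w,0):=-2Kg,$$
and let $p$ solve (4.1) with $p(b)=-\zeta_b$. Note that $w=0$ on $I_0$.

Let $(\delta x_0,\delta z,\delta\eta)$ be an admissible increment of $\omega$ of small size $D$, with $\delta z$ bounded. The corresponding increment $\delta x$ of $x$ satisfies $\|\delta x\|+|\delta\eta|\le2D$. If $\theta$ is the increment of the vector defining $\Theta$, before the positive part is taken, then the new value of $|\Theta|$ is at most
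$$|\Theta+\theta|\le|\Theta|+\langle(\zeta,\lambda),\theta\rangle+\frac{|\theta|^2}{2|\Theta|}.$$
The increment of $g$ is $\delta g=\pi_t\delta z-\pi_tz_{\delta x}$, where $|\pi_tz_{\delta x}|\le2D$. Shifting the delayed term and integrating by parts, we get
$$2K\int_a^b\langle g,\delta g\rangle dt=-\int_a^b\langle(u,w,p),\delta z\rangle dt+\langle p(b),\delta x(b)\rangle-\langle p(a),\delta x_0\rangle.$$
The terms coming from $h$ and from the two Ekeland perturbations add up to at most $(2/k+3\gamma)D\le5D/k$. Minimality therefore gives, for some constant $M$,
$$\begin{aligned}0\le{}&\langle\zeta_a-p(a),\delta x_0\rangle-\langle\zeta,\delta\eta\rangle+\lambda(\varphi(\eta+\delta\eta)-\varphi(\eta))\\&+\int_a^b\big(2K|\pi_t\delta z|^2-\langle(u,w,p),\delta z\rangle\big)dt+\frac5kD+MD^2.\end{aligned}\tag{4.5}$$

Varying only $x_0$ gives $|\zeta_a-p(a)|\le5/k$, and hence (4.4). Varying only $\eta$ gives $\zeta\in S_{10/k}(\eta;\lambda)$, and hence (4.3). We claim that for a.e. $t$ and all $z'\in\Gamma(t)$,
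$$\langle(u,w,p)(t),z'-z(t)\rangle\le\frac5k|z'-z(t)|+2K|\pi_t(z'-z(t))|^2.\tag{4.6}$$
Otherwise, for some $\nu>0$, one of countably many dense selections $z'(\cdot)$ violates (4.6) by at least $\nu$ on a set of positive measure on which $|z'-z|\le1/\nu$. Replace $z$ by $z'$ on a subset of small measure $s$. Then (4.5) gives $\nu s\le Ms^2/\nu^2$, which fails as $s\downarrow0$. Finally, (4.6) implies (4.2), with the radius $5/(kK)$ in (3.1). ■

## 5. Exact Euler-Lagrange conditions for delay-differential inclusions

We can now prove the main result.

**THEOREM 3 (exact Euler-Lagrange conditions).** *Let $X$ be a separable Hilbert space, let* (H1)–(H3) *hold, and let $\mathcal A$ be an at most countable family of bounded operators closed under adjoints. For a feasible arc $\bar x$ the following are equivalent.*

(i) *$\bar x$ is an asymptotic minimizer of $(P)$ relative to $\mathcal A$.*

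(ii) *For every $k$, the arc $\bar x$ itself is a strict local minimizer of a perturbed problem of order $k$.*

(iii) *There are an extension $\widehat X=X\times Y$, a number $\lambda\ge0$, a Lipschitzian arc $\hat p\colon[a,b]\to\widehat X$, and bounded measurable $\hat u,\hat w\colon[a,b]\to\widehat X$ satisfying:*

*— the adjoint equation*
$$\dot{\hat p}(t)=\hat u(t)+\hat w(t+\Delta)\quad\text{a.e.};\tag{5.1}$$

*— the lifted Euler-Lagrange inclusion*
$$(\hat u(t),\hat w(t))\in\operatorname{clco}\{(\hat u,\hat w)\mid(\hat u,\hat w,\hat p(t))\in\mathcal N(t)\}\quad\text{a.e.};\tag{5.2}$$

*— the transversality inclusion*
$$(\hat p(a),-\hat p(b))\in\mathcal S(\lambda);\tag{5.3}$$

*— the nontriviality condition*
$$\lambda+|\hat p(b)|>0.\tag{5.4}$$

*If $\mathcal A=\emptyset$ and $\dim X=\infty$, these are also equivalent to* (iii) *with $Y=\mathbb R$ and $\hat p=(p,\rho)$, $\rho\ge0$.*

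*Proof.* Clearly (ii) implies (i).

**(i) implies (iii).** Apply Theorem 2 to the minimizers $x_k$, obtaining $\lambda_k,p_k,u_k,w_k,z_k,\eta_k$. Then $\eta_k\to\bar\eta$, and $z_k\to\bar z$ in $L^1$. By Lemma 2(i),
$$|\dot p_k(t)|\le L_1|p_k(t)|+L_2|p_k(t+\Delta)|+30(1+L)/k.$$
Gronwall's inequality, applied backward from $b$, shows that $p_k,u_k,w_k$ are uniformly bounded. In particular, the $p_k$ have a common Lipschitz constant.

Apply Theorem 1 to the sequences $\{p_k(t_i)\}_k$, where $\{t_i\}$ is dense in $[a,b]$. Along a subsequence, not relabeled, we obtain a frame $\{V_k\}$ such that $V_kp_k$ converges uniformly to a Lipschitzian arc $\hat p$. We may also assume that $\lambda_k\to\lambda$, that $z_k\to\bar z$ a.e., and that
$$\theta_k:=(V_ku_k,V_kw_k)\rightharpoonup\theta=(\hat u,\hat w)\quad\text{in }L^2([a,b];\widehat X^2).$$
The integral form of (4.1) now gives (5.1).

By Mazur's theorem, for a.e. $t$ we have $\theta(t)\in\operatorname{clco}\{\theta_k(t)\mid k\ge n\}$ for every $n$. Thus $\langle q,\theta(t)\rangle\le\limsup_k\langle q,\theta_k(t)\rangle$ for all $q\in\widehat X^2$. By weak compactness and separation, $\theta(t)$ lies in the closed convex hull of the weak subsequential limits of $\theta_k(t)$.

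Undoing the rigid motions in (4.2), we see that $R_k(t)^*(u_k,w_k,p_k)(t)$ is a normal sequence at $t$ for the original $\Gamma$. Moreover, $\{V_kU_k(t)\}$ and $\{V_kU_k'(t)\}$ are frames. So each weak subsequential limit of $\theta_k(t)$, together with $\hat p(t)$, belongs to $\mathcal N(t)$. This proves (5.2).

In the same way (4.3) gives (5.3); replacing $\lambda_k$ by $\lambda$ changes $\varepsilon$ in (3.2) by $o(1)$, since $\varphi$ is Lipschitzian. Condition (4.4) gives $|(\hat p(a),\hat p(b),\lambda)|=1$. If $\hat p(b)=0$, then $\hat p\equiv0$ by (3.5), (5.1), (5.2), and Gronwall's inequality, so $\lambda=1$. This proves (5.4).

**Reduction to $Y=\mathbb R$.** Let $\mathcal A=\emptyset$ and $\dim X=\infty$. Write the arc just constructed as $\hat p=(p,\xi)$, where we may assume $Y\ne\{0\}$. Put $\rho:=|\xi|$. Let $\nu(t):=\xi(t)/\rho(t)$ where $\rho(t)>0$, and let $\nu(t)$ be a fixed unit vector of $Y$ for all other $t$. Then $\dot\rho=\langle\dot\xi,\nu\rangle$ a.e., because both sides vanish a.e. on $\{\rho=0\}$.

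At time $t$, replace the $Y$-component of $\hat u$ by its product with $\nu(t)$, and that of $\hat w$ by its product with $\nu(t-\Delta)$. This bounded linear operation turns (5.1) into the same equation for $(p,\rho)$. It also turns (3.4) into (3.6), with the weakly null unit vectors
$$n_j:=V_j^*(0,\nu(t)),\qquad n'_j:=(V'_j)^*(0,\nu(t-\Delta)).$$
Hence (5.2) holds for $(p,\rho)$. The same argument with $\nu(a)$ and $\nu(b)$ gives (5.3), and (5.4) is unchanged.

**(iii) implies (ii).** By homogeneity, let $|(\hat p(a),\hat p(b),\lambda)|=1$. Fix $k$ and put $\varepsilon:=1/(2k(c_0+8))$.

*Step 1: returning to $X$.* Take a term $V$ of some frame such that $|Ve_i-(e_i,0)|$ and $\|VA_i-\hat A_iV\|$ are at most $1/(2k)$ for $i\le k$. Then for *every* frame $\{V_j\}$ we have $V^*V_j\in\mathcal O_k$ for large $j$. Put
$$P:=V^*\hat p,\qquad u^0:=V^*\hat u,\qquad w^0:=V^*\hat w,\qquad\zeta:=(P(a),-P(b)).$$
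Then $\dot P(t)=u^0(t)+w^0(t+\Delta)$, $w^0=0$ on $I_0$, and $|\zeta|^2+\lambda^2=1$.

Let $\Lambda(t)$ be the set of tuples $(z^\circ,U,U',u,w,r)$ with the following properties: $z^\circ\in\Gamma(t)$ and $|z^\circ-\bar z(t)|\le1/k$; $U,U'\in\mathcal O_k$; $r>0$; $w=0$ if $t\in I_0$; and, for $R=\operatorname{diag}(U,U',U)$,
$$\langle(u,w,P(t)),R(z-z^\circ)\rangle\le\varepsilon|z-z^\circ|\quad\text{whenever }z\in\Gamma(t),\ |\pi_t(z-z^\circ)|<r.\tag{5.5}$$
It suffices to test (5.5) on countably many dense selections of $\Gamma$, so $\Lambda$ has a measurable graph. By Lemma 2(i), the set $E(t)$ of components $(u,w)$ of its elements is bounded uniformly in $t$.

Take any $(\hat u,\hat w,\hat p(t))\in\mathcal N(t)$, with sequences as in (3.4) and radii $r_j$ as in (3.1). Set $U_j:=V^*V_j$ and $U_j':=V^*V_j'$. Since $U_jp_j\to P(t)$ *in norm*, for large $j$ we have
$$(z_j,U_j,U_j',U_ju_j,U_j'w_j,r_j)\in\Lambda(t).$$
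So the weak limit $(V^*\hat u,V^*\hat w)$ lies in $\operatorname{clco}E(t)$. By (5.2), $(u^0(t),w^0(t))\in\operatorname{clco}E(t)$ a.e.

*Step 2: switching.* For a.e. $t$ there is a least integer $n(t)$ such that the arithmetic mean of some $n(t)$ points of $E(t)$, with repetitions allowed, is within $\varepsilon/(b-a)$ of $(u^0(t),w^0(t))$. By the facts recalled in Section 2, $n(\cdot)$ is measurable, and the corresponding $n(t)$ elements of $\Lambda(t)$ can be selected measurably.

Given $m\in\mathbb N$, use at time $t$ the element whose number is congruent to $\lfloor mt\rfloor$ modulo $n(t)$. As $m\to\infty$, the primitives of the resulting functions $(u,w)$ converge uniformly to the primitive of the mean. On each set $\{n(t)=n\}$ this follows by $L^1$-approximation with step functions, and the uniform bound on $E(t)$ allows summation over $n$. Thus $\Lambda$ has a measurable selection $(z^\circ,U,U',u,w,r)(\cdot)$ with
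$$\Big|\int_t^b(u-u^0,w-w^0)\,ds\Big|\le2\varepsilon\quad\text{for all }t\in[a,b].\tag{5.6}$$
This selection defines $\widetilde\Gamma$. Since $z^\circ(t)\in\Gamma(t)$, the arc $\bar x$ is a trajectory of $\widetilde\Gamma$.

*Step 3: an inequality along trajectories.* Let $x$ be a trajectory of $\widetilde\Gamma$ and $\delta x:=x-\bar x$. Then $z_{\delta x}(t)=R(t)(z-z^\circ(t))$ for some $z\in\Gamma(t)$, and $|\pi_tz_{\delta x}(t)|\le2\|\delta x\|$. Where $r(t)>2\|\delta x\|$, (5.5) gives
$$\langle(u,w,P),z_{\delta x}\rangle\le\varepsilon|z_{\delta x}|.$$
Elsewhere, first use (2.1) to move $z$ to a point of $\Gamma(t)$ with the same state part as $z^\circ(t)$. This gives the same inequality with an additional term $M\|\delta x\|$, where $M$ does not depend on $t$ or $x$. The measure of $\{t\mid r(t)\le2\|\delta x\|\}$ tends to zero with $\|\delta x\|$. For small $\|\delta x\|$ we conclude that
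$$\int_a^b\langle(u,w,P),z_{\delta x}\rangle dt\le(c_0+1)\varepsilon\|\delta x\|.$$
Both $w$ and $w^0$ vanish on $I_0$. So, by (5.6) and integration by parts, replacing $(u,w)$ with $(u^0,w^0)$ changes this integral by at most $4\varepsilon\|\delta x\|$. After the replacement it equals $\int_a^b\frac d{dt}\langle P,\delta x\rangle dt=-\langle\zeta,\ell\,\delta x\rangle$. Therefore
$$\langle\zeta,\ell\,\delta x\rangle\ge-(c_0+5)\varepsilon\|\delta x\|.\tag{5.7}$$

*Step 4: the endpoints.* Take sequences realizing (5.3). For one large $j$, put $\eta^\circ:=\eta_j$, $U_a:=V^*V_j$, and $U_b:=V^*V'_j$. Then $\bar\eta\in\widetilde\Omega$, and
$$\langle\zeta,\eta-\bar\eta\rangle\le\lambda(\widetilde\varphi(\eta)-\widetilde\varphi(\bar\eta))+\varepsilon|\eta-\bar\eta|\quad\text{for }\eta\in\widetilde\Omega\text{ near }\bar\eta.\tag{5.8}$$
Complete the perturbation by setting $h(x):=k^{-1}\|x-\bar x\|(\zeta,\lambda)$. The arc $\bar x$ is feasible for (2.2).

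Let $x$ be feasible for (2.2) and close to $\bar x$. The point $\eta:=\ell x+h_1(x)$ satisfies $|\eta-\bar\eta|\le3\|\delta x\|$. From (5.8) and (5.7),
$$\lambda\big(\widetilde J[x]-\widetilde J[\bar x]\big)\ge\langle\zeta,\ell\,\delta x\rangle+\frac{|\zeta|^2+\lambda^2}k\|\delta x\|-3\varepsilon\|\delta x\|\ge\frac{\|\delta x\|}{2k}.$$
If $\lambda>0$, this proves strict local minimality. If $\lambda=0$, it shows that $\bar x$ is an isolated feasible arc, and the conclusion is the same. ■

When $\lambda>0$, the endpoint map need not be perturbed. The same proof works with $h_1=0$, $h_0(x)=\|x-\bar x\|/k$, and $\varepsilon$ multiplied by $\lambda$.

Theorem 3 shows that (5.1)–(5.4) cannot be improved in a stable way. Suppose a condition holds at all local minimizers of problems (2.2) and is preserved in the limit as the order tends to infinity. Then, by (ii), it holds at every arc satisfying (5.1)–(5.4).

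Forgetting the defect gives conditions of the classical type. Let $\mathcal V(t)$ be the set of *available velocities*: the union of $F(\bar x(t),y,t)$ over $y\in C(t-\Delta)$ if $t\in I_0$, and $F(\bar x(t),\bar x(t-\Delta),t)$ if $t\in I_1$.

**COROLLARY 1 (classical conditions).** *Let $p,u,w$ be the $X$-components of a multiplier in Theorem* 3(iii). *Then $\dot p(t)=u(t)+w(t+\Delta)$ a.e., and*
$$(u(t),w(t))\in\operatorname{clco}\{(u,w)\mid(u,w,p(t))\in N(\bar z(t);\Gamma(t))\}\quad\text{a.e.},\tag{5.9}$$
$$\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in\mathcal V(t)}\langle p(t),v\rangle\quad\text{a.e.},\tag{5.10}$$
$$(p(a),-p(b))\in\lambda\partial\varphi(\bar\eta)+N(\bar\eta;\Omega).\tag{5.11}$$
*If $\Omega=\Omega_a\times\Omega_b$ and $\Omega_b$ is SNC at $\bar x(b)$, then $\lambda+|p(b)|>0$.*

Here SNC means that weakly null sequences of $\varepsilon_j$-normals, with $\varepsilon_j\to0$ and base points converging to the given one, are null in norm (Mordukhovich, 2006a, Definition 1.20).

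*Proof.* The $X$-components of elements of $\mathcal N(t)$ are weak limits of $\varepsilon_j$-normals, which gives (5.9). Similarly, $(p(a),-p(b))$ is a limiting subgradient of the sum of $\lambda\varphi$ and the indicator of $\Omega$. The sum rule with one Lipschitzian summand (Mordukhovich, 2006a, Theorem 2.33) gives (5.11). By (5.2), for a.e. $t$ there is a normal sequence with $p_j\rightharpoonup p(t)$, so Lemma 2(ii) gives (5.10). If $\lambda=0$ and $p(b)=0$, the vectors $\zeta_j^b$ realizing (5.3) are weakly null $\varepsilon_j$-normals to $\Omega_b$. Then SNC gives $\hat p(b)=0$, contrary to (5.4). ■

On $I_1$, (5.9) is the inclusion of Mordukhovich, Wang and Wang (2008) written with the basic normal cone, our $p$ being the sum of their two adjoint arcs. On $I_0$, (5.10) maximizes jointly over the velocity and the initial function. The following examples show that both the defect and the Weierstrass normals are needed.

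**Example 1 (the classical inclusion can be void).** Let $X=L^2(0,1)$, $[a,b]=[0,1]$, $\Delta=1$, $C=\{0\}$, $\Omega=X^2$, and $\bar x=0$. Let $F=\{f(x)\}$, where $f(x)(s):=|x(s)|$. Denote the Rademacher functions by $r_j$. For each $q\in X$, the pair $(-r_jq,q)$ is a Fréchet normal to the graph of $f$ over $r_j/j$. Indeed, for an increment $d$ the remainder is at most $2\int_{\{|d(s)|>1/j\}}|q(s)d(s)|\,ds=o(|d|)$.

Taking $q=p-r_ju$ gives normals $(u-r_jp,\,p-r_ju)\rightharpoonup(u,p)$ for arbitrary $u,p$. So every absolutely continuous $p$ satisfies (5.9) and (5.10). The classical conditions thus hold for all costs $\langle c,x(0)\rangle-\langle c',x(1)\rangle$. In contrast, Theorem 3 and (3.5) require $|c'|/\mathrm e\le|c|\le\mathrm e|c'|$.

**Example 2 (a defect is needed even with a free right endpoint).** Let $X=\mathbb R\times\ell^2$, with points $x=(s,q)$, and let $\{f_n\}_{n\ge0}$ be the standard basis of $\ell^2$. Take $[a,b]=[0,3]$, $\Delta=1$, and
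$$C:=\{(s,q)\mid|s|\le1,\ |q_n|\le2^{-n}\text{ for all }n\}.$$
Let $\psi(2^{-n}):=6\cdot2^{-n}f_n$, and let $\psi$ be affine between these nodes, zero for $s\le0$, and constant for $s\ge1$. It is Lipschitzian. For $s\in[2^{-n-1},2^{-n}]$, one of the coordinates $n,n+1$ of $\psi(s)$ is at least $3s$. Hence $|q+\psi(s)|\ge s$ on $C$.

Minimize $-s(3)$ subject to $x(0)=0$ and
$$\dot x=x(t-1)\ \text{ on }[0,1),\qquad\dot x=(0,\psi(s))\ \text{ on }[1,2),\qquad\dot x=(-|q|,0)\ \text{ on }[2,3].$$
Since $x(1)\in C$, we have $s(3)\le0$, so $\bar x=0$ is optimal. By (5.3) and (5.4), $\lambda>0$ and $p(3)=\lambda(1,0)$. But (5.10) forces $p=0$ on $[0,1]$. No estimate $|\dot p|\le L|p|$ can therefore hold on the delay-free interval $[1,3]$, and $\hat p(1)$ is a nonzero pure defect.

**Example 3 (ordinary normals are not exact, even in $\mathbb R$).** Take the data of Example 1, but with $X=\mathbb R$, $F=\{0,-|x|\}$, and the cost $2x(0)-x(1)$. Conditions (5.9)–(5.11) hold with $\lambda=1$ and $p(t)=2-t$. However, (3.1) with $p>\varepsilon$ forces $v=0$ and $|u|\le\varepsilon$. So a positive solution of (5.1) and (5.2) is constant. Since (5.3), (5.4), and (3.5) require a positive solution with $p(0)=2p(1)$, the arc $\bar x=0$ is not an asymptotic minimizer.

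## 6. Delay systems with arbitrary closed targets

Without SNC, a multiplier may have $\lambda=0$ and $p\equiv0$. Since the defect obeys its own adjoint system, this can be excluded by following it backward from $t=b$.

Call $\alpha,\beta\ge0$ *essential Lipschitz constants* along $\bar x$ if, for a.e. $t$, every normal sequence with $p_j\rightharpoonup0$ satisfies
$$\limsup|u_j|\le\alpha\limsup|p_j|,\qquad\limsup|w_j|\le\beta\limsup|p_j|.$$
By Lemma 2, $\alpha=L_1$ and $\beta=L_2$ always qualify. For $F=Ax+By+G(t)$ one can take the essential norms of $A$ and $B$, because then $u_j+A^*p_j\to0$ and, on $I_1$, $w_j+B^*p_j\to0$. In particular, $\beta=0$ if $B$ is compact.

**THEOREM 4 (a sharp delay threshold for nontriviality).** *Let $\bar x$ be a local minimizer of $(P)$ under* (H1)–(H3), *with essential Lipschitz constants satisfying*
$$\beta\Delta\,\mathrm e^{\alpha\Delta}\le1/\mathrm e.\tag{6.1}$$
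*Assume one of the following:*

(a) *$\Omega=\Omega_a\times\Omega_b$, where $\Omega_a$ is SNC at $\bar x(a)$;*

(b) *$C$ and $F$ have bounded values, and $\operatorname{clco}\mathcal V(t)$ has nonempty interior for $t$ in a set of positive measure.*

*Then* (5.9)–(5.11) *hold with $(\lambda,p(\cdot))\ne0$.*

*Conversely, whenever $\alpha,\beta,\Delta$ violate* (6.1), *there is a linear problem in $\ell^2$, on a suitable time interval, that has $L_1=\alpha$ and $L_2=\beta$, satisfies* (a), *and has a minimizer for which this conclusion fails.*

*Proof.* Take a multiplier from Theorem 3 and suppose that $\lambda=0$ and $p\equiv0$. Then $\rho:=|\hat p|$ satisfies $\rho(b)>0$ and
$$|\dot\rho(t)|\le\alpha\rho(t)+\beta\rho(t+\Delta)\quad\text{a.e.}$$
Put $\mu(s):=\rho(b-s)\mathrm e^{(\alpha+1/\Delta)s}$, so that $\mu=0$ for $s<0$. By (6.1), for a.e. $s\in[0,b-a]$,
$$\dot\mu(s)\ge\frac{\mu(s)}\Delta-\beta\mathrm e^{\alpha\Delta+1}\mu(s-\Delta)\ge\frac{\mu(s)-\mu(s-\Delta)}\Delta.$$
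Thus $\mu(s)-\Delta^{-1}\int_{s-\Delta}^s\mu$ is nondecreasing on $[0,b-a]$, and $\mu(s)\ge\mu(0)>0$. So $\hat p$ vanishes nowhere.

In case (a), the last argument of Corollary 1, applied at $a$, gives $\hat p(a)=0$, a contradiction. In case (b), take $t$ such that (5.2) holds and $\operatorname{clco}\mathcal V(t)\supset v_0+r\mathbb B$ with $r>0$. There is a normal sequence with $p_j\rightharpoonup0$ and $|p_j|\to|\hat p(t)|$. Lemma 2(ii) gives
$$r|p_j|\le\langle p_j,\dot{\bar x}(t)-v_0\rangle+o(1)\to0,\tag{6.2}$$
again a contradiction. Corollary 1 completes the first part.

Now let (6.1) fail. Let $y_\theta$ solve $\dot y=-\alpha y-\theta y(t-\Delta)$ with $y(0)=1$ and $y=0$ on $[-\Delta,0)$. Every solution of $\dot y=-\kappa y(t-\Delta)$ with $\kappa\Delta>1/\mathrm e$ has arbitrarily large zeros (Győri and Ladas, 1991, Chapter 2). Applying this to $\mathrm e^{\alpha t}y_\beta(t)$, we find $b>\Delta$ with $y_\beta(b)=0$.

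The function $\theta\mapsto y_\theta(b)$ is a polynomial that does not vanish at $0$. So there are $\beta_i\uparrow\beta$, with $\beta_i>0$, such that the numbers $c_i:=y_{\beta_i}(b)$ are nonzero and $c:=(c_i)\in\ell^2$. On $[0,b]$ take
$$F=\{-\alpha x-By\},\quad B=\operatorname{diag}(\beta_i),\quad C=\{0\},\quad\Omega=\ell^2\times\{0\},\quad\varphi=\langle c,x(0)\rangle.$$
Trajectories satisfy $x_i(b)=c_ix_i(0)$, so $\bar x=0$ is the only feasible arc. Inclusion (5.9) gives $\dot p=\alpha p+Bp(t+\Delta)$, whence $p_i(0)=c_ip_i(b)$. Condition (5.11) gives $p(0)=\lambda c$. Thus $p_i(b)=\lambda$ for all $i$, which forces $\lambda=0$ and $p\equiv0$. ■

Assumption (b) may hold on $I_0$ alone. A solid set of initial functions can therefore replace SNC of the target, provided that $F$ maps it to a set of velocities with solid convex hull.

The last result uses a nonempty family $\mathcal A$. It gives a condition of finite codimensionality type for nonconvex, state-dependent control sets. It needs no restriction on $\Delta$ and allows both endpoints to be fixed.

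**THEOREM 5 (nontriviality under a Kalman condition).** *Let $\bar x$ be a local minimizer of $(P)$ under* (H1)–(H3), *where*
$$F(x,y,t)=Ax+By+D\,G(x,y,t)$$
*with bounded operators $A,B,D$ on $X$. Assume that $G$ is Lipschitzian as in* (H2), *has bounded values, and that $\operatorname{clco}G(\bar x(t),\bar x(t-\Delta),t)$ has nonempty interior for a.e. $t$. If $DX+ADX+\dots+A^nDX$ has finite codimension for some $n$, then* (5.9)–(5.11) *hold with $(\lambda,p(\cdot))\ne0$.*

*Proof.* Apply Theorem 3 with $\mathcal A=\{A,A^*,D,D^*\}$, and suppose that $\lambda=0$ and $p\equiv0$. For a.e. $t$ and every normal sequence with $p_j\rightharpoonup0$, the argument of (6.2) gives $D^*p_j\to0$. Varying $x$ in (3.1), as in Lemma 2(i), gives
$$|u_j+A^*p_j|\le L_G|D^*p_j|+o(1)\to0,$$
where $L_G$ is a Lipschitz constant of $G$. By (3.3) and (3.4), it follows that
$$\dot{\hat p}=-\hat A^*\hat p,\qquad\hat D^*\hat p=0\qquad\text{on }[b-\Delta,b].$$
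Differentiation yields $\hat D^*(\hat A^*)^i\hat p(b)=0$ for all $i$.

For any frame, the vectors $n_j:=V_j^*\hat p(b)$ are weakly null and satisfy $M^*n_j\to0$, where $M:=(D,AD,\dots,A^nD)\colon X^{n+1}\to X$. The range of $M$ has finite codimension and is therefore closed. So $M^*$ has a finite-dimensional kernel and is bounded below on its orthogonal complement. Hence $n_j\to0$ in norm and $\hat p(b)=0$, contrary to (5.4). Corollary 1 finishes the proof. ■
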